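# CERTIFYING LLM SERVING UPDATES UNDER DRIFT: THE OPTIMAL SECOND-ORDER EXPONENT IS 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who evaluates models before a serving update cannot count on traffic, model behavior, or token costs staying fixed. For finite stationary classes with known costs, TRACK-AND-CERTIFY (Anonymous, 2026) has expected cost $C^\star L+o(L)$, where $L=\log(1/\delta)$. We determine the optimal exponent of the remainder when an adaptive adversary moves the observation law within a convex range $\mathcal K$ unknown to the certifier. Our PRICE-AND-CERTIFY procedure is $\delta$-correct under drift. For every $\mathcal K$ simultaneously, it costs at most $C^\star(\mathcal K)L+O(L^{3/4}\log^2L)$, where $C^\star(\mathcal K)$ is the largest stationary characteristic cost in $\mathcal K$. The bound is non-asymptotic, allows unknown expected costs, and does not require global identifiability. The exponent cannot be lowered: for each $\alpha<3/4$, there is a fixed problem on which every certifier has a fixed range where its excess is not $O(L^\alpha)$. A certifier that is told the range needs an excess of only $O(\sqrt L\log^2L)$.

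## 1 INTRODUCTION

A change in an LLM serving pool leaves the operator with a choice between keeping the incumbent, replacing it, and building a cascade. Anonymous (2026) treats this choice as fixed-confidence identification with costly evaluations. That paper's main result, its Theorem 2, attains the optimal first-order cost for a finite, stationary, globally identifiable class with known costs. Evaluations take time, however, and the query mix or a hosted model may change while they run. The operator rarely knows in advance how far these changes will go. *We ask how much more certification must cost when the range of the drift is unknown.*

Two effects determine the answer. The certifier must balance its evidence against several alternatives, which requires frequent changes in the priority, or *price*, given to each. It must also learn which evaluation is best at the current prices, which requires holding them still. Over $T$ rounds, holding prices for $n$ rounds at a time loses about $\sqrt{Tn}$ to imbalance and $T/\sqrt n$ to learning. The best compromise is $T^{3/4}$. We show that this conflict limits every certifier, although it is absent when the range is known.

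Our contributions are:

- **A second-order lower bound.** No exponent below $3/4$ holds for all problems, even with constants that depend arbitrarily on the problem and the range (Theorem 2).
- **A matching procedure.** PRICE-AND-CERTIFY attains exponent $3/4$ with a constant polynomial in the problem parameters (Theorem 3). The conclusion of the earlier main theorem is recovered as a special case.
- **The value of knowing the range.** With the range given, exponent $1/2$ is attainable (Proposition 2). Hence $3/4$ is also the optimal exponent of the excess over the best certifier tailored to the range.

## 2 RELATED WORK

**Stationary experimental design.** First-order theory goes back to Chernoff (1959), and Degenne and Serré (2026) extend it to general dominated models. Keener (1984) and Lalley and Lorden (1986) study second-order efficiency. For finitely many simple hypotheses, Peng and Cheng (2026) show that the excess is $O(\sqrt L)$ and exhibit many smaller orders. All these results assume a fixed observation law. Theorem 2 shows that the square-root ceiling fails under drift of unknown range.

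**Testing under drift.** Brandão et al. (2020) show that, in binary testing between convex sets, an adaptive adversary is no stronger to first order than the worst stationary one. Modak et al. (2023, 2025) obtain error exponents for adversarial channels and for sequential tests. Our leading constant follows the same principle, and our subject is the next term. In best-arm identification, Allesiardo et al. (2016) analyze randomized elimination with changing means, and Zierahn et al. (2026) treat shifts that preserve the gaps.

**Approachability and online learning.** Adapting to an unknown restriction on an opponent is the aim of opportunistic approachability (Bernstein et al., 2014). The closest algorithm to ours is that of Marinov et al. (2026), from which we take the slow outer learner and restarted inner learner. They obtain cumulative errors $T^{3/4}$ and, by a refinement, $T^{2/3}$, when the opponent's move is observed exactly. A certifier sees only one sample from one action, and Theorem 2 excludes the analogue of their faster rate. We also use exponential weights (Freund and Schapire, 1997), log-barrier mirror descent (Foster et al., 2016), implicit exploration (Neu, 2015), ratio linearization (Dinkelbach, 1967), and the duality between bets and information projections (Grünwald et al., 2024; Larsson et al., 2025).

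## 3 LLM SERVING UPDATES UNDER DRIFT

### 3.1 ENVIRONMENTS AND EVALUATION ACTIONS

Let $\Pi$ be a finite set of configurations and $\mathcal Z$ a set of $N$ evaluation actions. Each action has a finite alphabet, and $d$ counts all action–observation pairs $(z,o)$. A *law* $P=(P^z)_z$ gives an observation distribution for each action. Observing $o$ through $z$ costs $h(z,o)\in[h_0,1]$, where $h_0>0$ is known. The charge is revealed with the observation, so expected costs may be unknown and may drift.

Each environment $\theta$ in a finite set $\Theta$ has a nonempty **convex family** $\mathcal P_\theta$ of laws and a nonempty set $\Pi^\star(\theta)$ of correct configurations. Families may overlap. We assume that every observation is possible in every environment: for a known $p_0\in(0,1]$,

$$\sup_{Q\in\mathcal P_\theta}Q^z(o)\ge p_0\qquad\text{for all }\theta,z,o.\tag{1}$$

Individual laws may have zeros. Write $\mathrm{Alt}(\pi)=\{\lambda:\pi\notin\Pi^\star(\lambda)\}$. We assume these sets are nonempty, since otherwise some configuration can be returned at no cost.

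### 3.2 FIXED-CONFIDENCE CERTIFICATION

At round $t$, nature selects a law $P_t$ using the past and its own randomness, and the certifier selects a distribution $w_t$ on actions. Conditionally on these choices and the past, $(Z_t,O_t)=(z,o)$ with probability $w_{t,z}P_t^z(o)$. A *drift in $\mathcal K$* is a strategy of nature with $P_t\in\mathcal K$ for all $t$. The cumulative cost is $C_t=\sum_{s\le t}h(Z_s,O_s)$.

A certifier stops at $\tau$ and returns $\widehat\pi$. It is *$\delta$-correct* if, for every $\theta$ and every drift in $\mathcal P_\theta$,

$$\mathbb P\big(\tau<\infty,\ \widehat\pi\notin\Pi^\star(\theta)\big)\le\delta .$$

A *range* is a nonempty convex set $\mathcal K\subseteq\mathcal P_\theta$, where $\theta$ has a unique correct configuration $\pi^\star$. Convexity loses nothing because nature can randomize. The performance of a certifier on a range is

$$W_\delta(\mathcal K)=\sup_{\text{drifts in }\mathcal K}\mathbb E[C_\tau].$$

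The certifier knows the families but is told neither $\theta$ nor $\mathcal K$. Singleton families with $h(z,o)=h_z$ give the model of Anonymous (2026), after rescaling costs.

### 3.3 LLM SPECIALIZATION

Let $p$ be the joint distribution of the models' correctness on a query, and let each action reveal a marginal of $p$. The utilities $J_\pi(p)$ of retaining, replacing, and cascading are linear in $p$. Take as environments the nonempty sets among

- $\{p:\pi\text{ is the unique optimum}\}$, with correct set $\{\pi\}$;
- $\{p:J_{\pi'}(p)>J_\pi(p)\}$, with correct set $\Pi\setminus\{\pi\}$.

These sets are convex and relatively open in the simplex, so their families of marginals satisfy (1). Correctness then says that a configuration beaten throughout the evaluation by some fixed rival is returned with probability at most $\delta$. No finite list of candidate distributions is needed.

## 4 CHARACTERISTIC COST AND UNAVOIDABLE EXCESS

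### 4.1 THE FIRST-ORDER BENCHMARK

For an action distribution $w$, put

$$I_\lambda(w,P)=\inf_{Q\in\mathcal P_\lambda}\sum_zw_zD_{\rm KL}(P^z\|Q^z),\qquad h(w,P)=\sum_{z,o}w_zP^z(o)h(z,o),$$

with $0\cdot\infty=0$. The information rate and characteristic cost of a range are

$$\Gamma(\mathcal K)=\inf_{P\in\mathcal K}\ \sup_w\ \min_{\lambda\in\mathrm{Alt}(\pi^\star)}\frac{I_\lambda(w,P)}{h(w,P)},\qquad C^\star(\mathcal K)=\frac1{\Gamma(\mathcal K)}.\tag{2}$$

For singleton families, this is the linear program defining $C^\star(\theta)$ in Anonymous (2026). The usual change of measure gives the following bound, where $\mathrm{kl}$ is the Bernoulli divergence.

**Theorem 1 (First-order lower bound).** *For $\delta<1/2$, every $\delta$-correct certifier satisfies $W_\delta(\mathcal K)\ge\mathrm{kl}(1-\delta,\delta)\,C^\star(\mathcal K)$ on every range.*

Appendix A.1 recalls the argument. Since $\mathrm{kl}(1-\delta,\delta)=L-o(1)$, we call $W_\delta(\mathcal K)-C^\star(\mathcal K)L$ the *excess*.

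### 4.2 A SECOND-ORDER LOWER BOUND

**Theorem 2 (Unavoidable excess).** *For every $\alpha<3/4$, there is a problem with two configurations, nine environments, unit costs, and alphabets of size 18 with the following property. For every family of $\delta$-correct certifiers, one for each $\delta$, there is a range $\mathcal K$ with $C^\star(\mathcal K)=16$ such that*

$$\limsup_{\delta\downarrow0}\ \frac{W_\delta(\mathcal K)-C^\star(\mathcal K)\log(1/\delta)}{\log^\alpha(1/\delta)}=\infty .$$

Neither the problem nor the range depends on $\delta$. The proof, in Appendix A.2–A.4, needs only deterministic sequences of laws.

The construction moves the prices of the alternatives along a random walk. Each site of the walk hides a sign that identifies a slightly better action, and the walk leaves before the sign can be learned. The main difficulty is to prevent mixtures of these laws from raising $C^\star(\mathcal K)$, using a fixed number of actions. We do this with a low-rank formula for comparing two real numbers.

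### 4.3 A STRUCTURAL CONSEQUENCE: TRACKING MUST BE REPLACED

**Proposition 1 (Deterministic sampling fails).** *There is a problem and a range with $C^\star(\mathcal K)<\infty$ on which, for $\delta<1/2$, every $\delta$-correct certifier with deterministic sampling has $W_\delta(\mathcal K)=\infty$.*

Thus no change of stopping threshold extends TRACK-AND-CERTIFY to this setting. The need for randomization is familiar from adversarial bandits (Abbasi-Yadkori et al., 2018). The short proof is in Appendix A.5.

## 5 COST-OPTIMAL CERTIFICATION

### 5.1 PRICE-AND-CERTIFY

Evidence against $\lambda$ is collected through *bets* in

$$V_\lambda=\Big\{v\in[0,\infty)^d:\ \sum_{z,o}Q^z(o)v(z,o)\le1\ \text{ for all }Q\in\mathcal P_\lambda\Big\}.$$

This set is compact and convex, and it contains the constant vector $1/N$. By (1), its coordinates are at most $1/p_0$.

The basic routine is a *session* with a target $\pi$ and an integer size $n\ge4$. Set

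$$B=\log(nd/p_0),\qquad\eta=n^{-1/2}.$$

Let $\mathcal A$ consist of all $a=(w,(v_\lambda)_{\lambda\in\mathrm{Alt}(\pi)})$ such that $w$ is an action distribution, $v_\lambda\in V_\lambda$, and all coordinates are at least $1/(nN)$. Playing $a$ means drawing the action from $w$. The outcome $(z,o)$ yields evidence

$$\xi_\lambda(a;z,o)=\log\frac{v_\lambda(z,o)}{w_z}\in[-B,B].$$

Given a positive probability vector $\mu$ on $\mathrm{Alt}(\pi)$ and a cost price $\gamma\in[0,B/h_0]$, define

$$\ell(a;z,o)=B+\gamma h(z,o)-\sum_\lambda\mu_\lambda\xi_\lambda(a;z,o),$$

$$\Psi(a)=-\sum_z\log w_z-\sum_\lambda\mu_\lambda\sum_{z,o}\log v_\lambda(z,o).$$

Write $D_\Psi$ for the Bregman divergence of $\Psi$.

**Algorithm 1: SESSION$(\pi,n)$.** Set $\gamma_1=B/h_0$. For blocks $k=1,\dots,n$:

1. Use the prices $\gamma=\gamma_k$ and $\mu=\mu_k$, where $\mu_{k,\lambda}\propto\exp(-\eta\sum_{i<k}x_{i,\lambda})$.
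2. Start at $a_1=\arg\min_{\mathcal A}\Psi$. For $t=1,\dots,n$, play $a_t$, observe $(Z_t,O_t)$, and set
$$\varphi_t(a)=\frac{w_{Z_t}\,\ell(a;Z_t,O_t)}{w_{t,Z_t}+\eta},\qquad a_{t+1}=\arg\min_{a\in\mathcal A}\big\{\eta\langle\nabla\varphi_t(a_t),a\rangle+D_\Psi(a,a_t)\big\}.$$
Here $w$ and $w_t$ are the action distributions in $a$ and $a_t$.
3. Let $x_{k,\lambda}$ and $c_k$ be the block averages of the evidence against $\lambda$ and of the cost. Put $y_k=\langle\mu_k,x_k\rangle-\gamma_kc_k$, and let $\gamma_{k+1}$ be $\gamma_k+y_k$ clipped to $[0,B/h_0]$.

The *score* of a session is the minimum over $\lambda\in\mathrm{Alt}(\pi)$ of its total evidence against $\lambda$.

**Algorithm 2: PRICE-AND-CERTIFY.** Set $\beta=\log(|\Pi|/\delta)$ and $S_{\pi,\lambda}=0$ for all $\pi$ and $\lambda\in\mathrm{Alt}(\pi)$. For phases $j=1,2,\dots$, with $m_j=2^{j+1}$ and $n_j=m_j^2$:

1. Run a trial SESSION$(\pi,m_j)$ for each $\pi$. Let $\pi_j$ have the highest score.
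2. Run SESSION$(\pi_j,n_j)$. After each of its rounds, add the evidence against each $\lambda\in\mathrm{Alt}(\pi_j)$ to $S_{\pi_j,\lambda}$. Return $\pi_j$ as soon as $\min_\lambda S_{\pi_j,\lambda}\ge\beta$.

Only the stopping threshold depends on $\delta$.

### 5.2 CORRECTNESS AND SECOND-ORDER OPTIMALITY

**Theorem 3 (Correctness and optimal excess exponent).** *PRICE-AND-CERTIFY is $\delta$-correct for every $\delta\in(0,1)$. There is a universal constant $c$ such that, for every range with $C^\star(\mathcal K)<\infty$ and every $L=\log(1/\delta)\ge1$,*

$$W_\delta(\mathcal K)\le C^\star(\mathcal K)\,L+A^c\,L^{3/4}\log^2(e+L),\tag{3}$$

*where $A=\max\{2,\ d,\ |\Pi|,\ \log|\Theta|,\ \log(1/p_0),\ 1/h_0,\ C^\star(\mathcal K)\}$.*

By Theorem 2, the exponent $3/4$ in (3) is the smallest possible. With Theorem 1, the bound also gives $W_\delta(\mathcal K)/L\to C^\star(\mathcal K)$. For singleton families, this is the limit in Theorem 2 of Anonymous (2026), with global identifiability weakened to the necessary condition $C^\star<\infty$. The proof is in Appendix B.1–B.4.

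### 5.3 RANGE-GUIDED CERTIFICATION

**Proposition 2 (Known range).** *For each range with $C^\star(\mathcal K)<\infty$, there are $\delta$-correct certifiers, depending on $\mathcal K$, with $W_\delta(\mathcal K)\le C^\star(\mathcal K)L+O(\sqrt L\log^2L)$.*

The proof is in Appendix B.5. The proposition applies to the ranges of Theorem 2, so the larger excess there is caused by not knowing the range.

## 6 CONCLUSION AND LIMITATIONS

Certification under drift of unknown range has optimal excess exponent $3/4$, and one procedure attains it together with the optimal leading constant on every range. The exponent is a worst case over problems. Stationary finite classes admit smaller remainders, and we do not determine the exponent for the particular families of Section 3.3 or the optimal logarithmic factor. The cost bound retains finite alphabets and a unique correct configuration. Drift that reverses the serving decision requires a different notion of correctness.

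## A SUPPLEMENTARY MATERIAL FOR SECTION 4

### A.1 CHANGE OF MEASURE AND PROOF OF THEOREM 1

We follow Kaufmann et al. (2016). Take deterministic sequences $(P_t)$ in $\mathcal P_\theta$ and $(Q_t)$ in $\mathcal P_\lambda$, with $\lambda\in\mathrm{Alt}(\pi^\star)$. Let $E_m=\{\tau\le m,\widehat\pi=\pi^\star\}$. The chain rule and data processing give

$$\mathbb E_P\sum_{t\le\tau\wedge m}D_{\rm KL}(P_t^{Z_t}\|Q_t^{Z_t})\ge\mathrm{kl}\big(\mathbb P_P(E_m),\mathbb P_Q(E_m)\big),\qquad\mathbb P_Q(E_m)\le\delta.\tag{4}$$

If $\mathbb E_P\tau<\infty$ and $\delta<1/2$, letting $m\to\infty$ yields

$$\mathbb E_P\sum_{t\le\tau}D_{\rm KL}(P_t^{Z_t}\|Q_t^{Z_t})\ge\mathrm{kl}(1-\delta,\delta).\tag{5}$$

Now let $P_t=P\in\mathcal K$ be constant. We may assume $\mathbb E\tau<\infty$. Let $w_z$ be the expected number of uses of $z$ divided by $\mathbb E\tau$. Applying (5) to constant alternatives gives $\mathbb E\tau\cdot\min_\lambda I_\lambda(w,P)\ge\mathrm{kl}(1-\delta,\delta)$. Also $\mathbb EC_\tau=\mathbb E\tau\cdot h(w,P)$. Combining these and taking the supremum over $P$ proves the theorem. □

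### A.2 COMPARING NUMBERS WITH FEW FEATURES

Fix an odd integer $b\ge3$. Write $x[k]$ for the $k$th base-$b$ digit of $x\in[0,1]$. We use terminating expansions where possible, except that every digit of $1$ is $b-1$. The next lemma reuses the same coordinates at all scales with geometric weights, a device borrowed from the embedding of Assouad (1983).

**Lemma A.1.** *There are functions $f_i,u_i:[0,1]\to[-1,1]$, $0\le i\le b+1$, such that $\psi(m,x)=\sum_iu_i(m)f_i(x)$ satisfies*

$$\psi(m,x)(x-m)\ge\tfrac12\,100^{-k}|x-m|$$

*whenever the digits of $m$ and $x$ first differ at position $k$.*

*Proof.* Let $q=1/10$. With indices $r,l\ge1$, define

$$F(x)=\sum_{r<l}q^{r+l}\operatorname{sgn}(x[l]-x[r]),\qquad H(m)=\sum_{r>l}q^{r+l}\operatorname{sgn}(m[l]-m[r]),$$

$$\psi(m,x)=\sum_{r,l}q^{r+l}\operatorname{sgn}(x[l]-m[r])-F(x)-H(m).$$

This has the required form. For $i<b$, take

$$f_i(x)=\sum_lq^l\mathbf 1\{x[l]=i\},\qquad u_i(m)=\sum_rq^r\operatorname{sgn}(i-m[r]),$$

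and take $(f_b,u_b)=(F,-1)$ and $(f_{b+1},u_{b+1})=(1,-H)$.

Every term with $\min(r,l)<k$ disappears. It is canceled by $F$ if $r<l$, is canceled by $H$ if $r>l$, and is zero if $r=l$. The term $r=l=k$ equals $q^{2k}\operatorname{sgn}(x-m)$. The remaining terms have total absolute value at most

$$2q^{2k}\big((1-q)^{-2}-1\big)=\tfrac{38}{81}q^{2k}<\tfrac12q^{2k}.\qquad\square$$

### A.3 THE PROBLEM AND ITS RANGES

**The problem.** There is one environment $\theta$ with correct configuration *keep*. There are eight environments $\lambda\in\{0,1\}^3$ with correct configuration *replace*. All costs equal one. The actions are

- two *guesses* $\sigma\in\{\pm1\}$;
- the *transfers* $(c,i,\sigma)$, with $c\in\{1,2,3\}$, $0\le i\le b+1$, and $\sigma\in\{\pm1\}$.

An observation is a pair $(M,U)$, consisting of a marker $M\in\{0,1\}^3\cup\{\varnothing\}$ and a bit $U$. In every environment, the distribution of $M$ under each action is unrestricted. Under $\theta$, the bit is fair given $M$. Under $\lambda$, it is fair unless $M=\lambda$, in which case it is Bernoulli$(q_*)$, where $\mathrm{kl}(1/2,q_*)=1$. These families are convex and satisfy (1).

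A law $P\in\mathcal P_\theta$ is determined by the table $g_\lambda(z)=P^z(M=\lambda)$. By the chain rule, its closest law in $\mathcal P_\lambda$ has the same marker distributions, and the divergence under action $z$ is $g_\lambda(z)$. Hence

$$I_\lambda(w,P)=\sum_zw_zg_\lambda(z).\tag{6}$$

**Sites.** For each level $j\ge2$, put $J=j^2$ and partition $[b^{-j},2b^{-j})^3$ into half-open cubes of side $b^{-J}$. Their centers are the *sites* of level $j$. All these cubes, across all levels, are disjoint. Set

$$\varepsilon_j=\frac{(100b)^{-J}}{48(b+2)}.$$

For a site $x$ of level $j$ and $s\in\{-1,0,1\}$, define $P_{x,s}\in\mathcal P_\theta$ by

$$16\,g_\lambda(z)=1-\frac{|s|\varepsilon_j}2+\begin{cases}\sigma s\,\varepsilon_j,&z\text{ is the guess }\sigma,\\[2pt]\tfrac12\sigma f_i(x_c)(x_c-\lambda_c),&z=(c,i,\sigma).\end{cases}\tag{7}$$

All entries lie in $[1/64,3/32]$, so the marker $\varnothing$ has probability at least $1/4$. Given a sign $s(x)\in\{\pm1\}$ for every site, let

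$$\mathcal K_s=\operatorname{conv}\{P_{x,s(x)},\ P_{x,0}:\ x\text{ a site}\}.$$

**Lemma A.2.** *For every choice of signs, $C^\star(\mathcal K_s)=16$.*

*Proof.* Let $\mu$ be a distribution on $\{0,1\}^3$ with mean $m$. Define an action distribution $w^\mu$ as follows.

- With probability $1/2$, guess the sign of the site whose cube contains $m$. If there is no such site, guess $+1$.
- With probability $1/2$, play a transfer with $c$ and $i$ uniform and independent, and with $\sigma$ having conditional mean $u_i(m_c)$.

Consider a generator $P_{x,s}$ of level $j$, where $s\in\{0,s(x)\}$. If $\sigma_0$ is the guess just specified, then

$$16\sum_{z,\lambda}w^\mu_z\mu_\lambda g_\lambda(z)=1+\frac{\varepsilon_j}2(\sigma_0s-|s|)+\frac1{12(b+2)}\sum_{c=1}^3\psi(m_c,x_c)(x_c-m_c).\tag{8}$$

Each term of the last sum is nonnegative by Lemma A.1.

If $m$ lies in the cube of $x$, then $\sigma_0s=|s|$, so (8) is at least $1$. Otherwise, some coordinate has $|x_c-m_c|\ge b^{-J}/2$ and a differing digit among the first $J$. The last term of (8) is then at least $\varepsilon_j$, and the middle term is at least $-\varepsilon_j$. Again (8) is at least $1$.

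By linearity, this lower bound holds throughout $\mathcal K_s$. Equation (6) and the minimax theorem for finite games give $\Gamma(\mathcal K_s)\ge1/16$. At $P_{x,0}$, any $\mu$ with mean $x$ gives every action the value $1/16$, so equality holds. □

### A.4 PROOF OF THEOREM 2

Fix a family of certifiers and a large level $j$. Write $\varepsilon=\varepsilon_j$ and set

$$r=\frac{b^{J-j}-1}2,\qquad T=\Big\lfloor\frac{r^2}{24}\Big\rfloor,\qquad n=\Big\lfloor\frac1{1536\,\varepsilon^2}\Big\rfloor,\qquad L=L_j=nT,\qquad\delta=\delta_j=e^{-L}.$$

**A random sequence of laws.** Give the sites of level $j$ independent fair signs. Independently, start a walk $X_0,\dots,X_{T-1}$ at the central site of that level. At each step, its three coordinates move independently by $\pm b^{-J}$ with equal probabilities. Freeze the walk once some coordinate is $r$ steps from its start. The frozen walk is a martingale on the sites. By Kolmogorov's inequality, it freezes with probability at most $3T/r^2\le1/8$.

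Put $X(t)=X_k$ for $kn<t\le(k+1)n$, and $X(t)=X_{T-1}$ for $t>L$. Call round $t$ *active* if $t\le L$ and the walk has not frozen by that round. Nature uses $P_{X(t),s(X(t))}$ in active rounds and $P_{X(t),0}$ in all other rounds.

Each of the finitely many realizations is a deterministic sequence in $\mathcal P_\theta$. We show that one of them has

$$\mathbb E\tau\ge16\,\mathrm{kl}(1-\delta,\delta)+\varepsilon L/4.\tag{9}$$

We may assume that all of them have $\mathbb E\tau<\infty$.

**Transfers gain nothing on average.** Write $g_{t,\lambda}$ for the table used at round $t$. For every realization and every $\lambda$, inequality (5) gives

$$\mathbb E\sum_{t\le\tau}g_{t,\lambda}(Z_t)\ge\mathrm{kl}(1-\delta,\delta).$$

Average over $\lambda$ using the product Bernoulli distribution with mean $X_{T-1}$. Since (7) is affine in $\lambda$, this replaces $\lambda$ by $X_{T-1}$. Then average over realizations.

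Condition on the signs, the walk through round $t$, and the transcript through the choice of $Z_t$. The conditional mean of $X_{T-1}$ is $X(t)$, so the transfer term of round $t$ has mean zero. Summation over $t$ is justified by $\mathbb E\tau<\infty$.

Let $F_t$ be the event that $t\le\tau$ and round $t$ is active. Let $\sigma_t$ be the guess at round $t$, with $\sigma_t=0$ if no guess is made. We obtain

$$\mathbb E\tau\ge16\,\mathrm{kl}(1-\delta,\delta)+\varepsilon\sum_{t=1}^L\Big(\tfrac12\mathbb P(F_t)-\mathbb E\big[\mathbf 1_{F_t}\sigma_t\,s(X(t))\big]\Big).\tag{10}$$

**Early stopping is unlikely.** Apply (4) with $m=L$. Each round contributes divergence at most $3/32$, and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. For large $j$, every realization therefore satisfies

$$\mathbb P(\tau\le L)\le\delta+\frac3{32}+\frac{\log2}L\le\frac18 .$$

Thus $\mathbb P(F_t)\ge3/4$ for all $t\le L$.

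**The current sign cannot be learned.** Fix $t\le L$. Condition on a walk for which $t$ is active, and on all signs except $s(X(t))$. Let $\nu_t$ count the walk's visits to this site so far, including the current visit.

Changing the remaining sign does not affect transfers. For a guess at this site, it changes eight marker probabilities by $\varepsilon/8$ and the ninth by $\varepsilon$. Bounding relative entropy by the chi-squared divergence gives at most

$$8\cdot64(\varepsilon/8)^2+4\varepsilon^2=12\varepsilon^2$$

per round. The two laws of the transcript, stopped at $\tau$ or at the choice of $Z_t$, thus have divergence at most $12\varepsilon^2n\nu_t$. By Pinsker's inequality, the conditional mean of $\mathbf 1_{F_t}\sigma_ts(X(t))$ is at most $\sqrt{6\varepsilon^2n\nu_t}$.

A one-dimensional simple walk is at its start after $i$ steps with probability at most $i^{-1/2}$. Comparison with the unfrozen walk gives

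$$\mathbb E[\nu_t\mathbf 1\{t\text{ active}\}]\le1+\sum_{i\ge1}i^{-3/2}<4 .$$

By Jensen's inequality, the last expectation in (10) is at most $\sqrt{24\varepsilon^2n}\le1/8$. Each summand in (10) is therefore at least $3/8-1/8=1/4$. This proves (9) on average, and hence for some realization.

**One range for all levels.** For every large $j$, fix the level-$j$ signs of a realization satisfying (9). Fix the remaining signs arbitrarily. The sequence chosen at level $j$ uses no other level, so all the chosen sequences lie in the single range $\mathcal K_s$. By Lemma A.2,

$$W_{\delta_j}(\mathcal K_s)-C^\star(\mathcal K_s)L_j\ge\varepsilon_jL_j/4-o(1).$$

As $j\to\infty$, we have $\log(1/\varepsilon_j)\sim J\log(100b)$ and $\log L_j\sim2J\log(100b^2)$. Consequently,

$$\varepsilon_jL_j=L_j^{1-\kappa_b+o(1)},\qquad\kappa_b=\frac{\log(100b)}{2\log(100b^2)}.$$

Since $\kappa_b\to1/4$ as $b\to\infty$, we can choose $b$ with $1-\kappa_b>\alpha$. □

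### A.5 PROOF OF PROPOSITION 1

Take two unit-cost Bernoulli actions with means $p_1,p_2$. Let the two families be $\{p_1-p_2\ge1/4\}$ and $\{p_2-p_1\ge1/4\}$, with different correct configurations. Uniform sampling and Pinsker's inequality show that each family has finite characteristic cost.

Against deterministic sampling, nature can set $p_{Z_t}=1/2$ at every round in either family. The transcript then has the same law in both environments. Each output has probability at most $\delta$, so $\mathbb P(\tau=\infty)\ge1-2\delta>0$. □

## B SUPPLEMENTARY MATERIAL FOR SECTION 5

### B.1 FIXED-CONFIDENCE CORRECTNESS

Suppose $P_t\in\mathcal P_\theta$ and $\theta\in\mathrm{Alt}(\pi)$. In any session targeting $\pi$, the conditional mean of $e^{\xi_\theta}$ is

$$\sum_{z,o}w_zP_t^z(o)\frac{v_\theta(z,o)}{w_z}\le1.\tag{11}$$

Hence $\exp(S_{\pi,\theta})$ is a nonnegative supermartingale starting at one. Returning $\pi$ requires it to reach $e^\beta$, which has probability at most $\delta/|\Pi|$ by Ville's inequality. Summing over incorrect $\pi$ proves $\delta$-correctness. □

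### B.2 BETS AND THE GUARANTEE FOR ONE BLOCK

Fix a session and prices $(\mu,\gamma)$. Put $G=3B/h_0\ge3$, so that $0\le\ell\le G$ on $\mathcal A$. Define

$$\bar\ell(a,P)=\sum_{z,o}w_zP^z(o)\ell(a;z,o).$$

Both $\bar\ell$ and $\varphi_t$ are convex in $a$, because $(w,v)\mapsto w\log(w/v)$ is jointly convex.

**Lemma B.1.** *For every action distribution $w$ and law $P$, we have $I_\lambda(w,P)\le B$ and*

$$\min_{a\in\mathcal A}\bar\ell(a,P)\le B+\gamma h(w,P)-\min_\lambda I_\lambda(w,P)+G/n.$$

*Proof.* The function $Q\mapsto\sum_zw_zD_{\rm KL}(P^z\|Q^z)$ is lower semicontinuous on the compact closure of $\mathcal P_\lambda$. It is finite somewhere, since (1) and convexity provide a law with full support. Let $R$ be a minimizer.

The minimum equals $I_\lambda(w,P)$. Indeed, if $R_0$ is in the relative interior of $\mathcal P_\lambda$ and $0<s<1$, then $(1-s)R+sR_0\in\mathcal P_\lambda$, and its value exceeds the minimum by at most $-\log(1-s)$.

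Set $v_\lambda(z,o)=w_zP^z(o)/R^z(o)$ where the numerator is positive, and zero elsewhere. The derivative of the objective at $R$ toward $Q\in\mathcal P_\lambda$ is $1-\sum_{z,o}Q^z(o)v_\lambda(z,o)$. It is nonnegative, so $v_\lambda\in V_\lambda$. Omitting terms of zero weight,

$$I_\lambda(w,P)=\sum_{z,o}w_zP^z(o)\log\frac{v_\lambda(z,o)}{w_z}\le\log\frac N{p_0}\le B .$$

The point $a^\circ=(w,(v_\lambda))$ therefore has $\bar\ell(a^\circ,P)\le B+\gamma h(w,P)-\min_\lambda I_\lambda(w,P)$, and this upper bound is nonnegative. Mix $a^\circ$ with the point whose coordinates all equal $1/N$, giving the latter weight $1/n$. The mixture lies in $\mathcal A$, and convexity proves the claim. □

Let $\bar P$ be the average of the $n$ laws in a block, and put

$$\widehat N(z,o)=\sum_{t=1}^n\frac{\mathbf 1\{(Z_t,O_t)=(z,o)\}}{w_{t,z}+\eta}.$$

Call the block *good* if $\widehat N(z,o)\le n\bar P^z(o)+8B\sqrt n$ for all $(z,o)$.

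**Lemma B.2.** *Given the past, a block is good with probability at least $1-n^{-8}$. If block $k$ is good, then for every $w$,*

$$y_k\ge\min_\lambda I_\lambda(w,\bar P)-\gamma_kh(w,\bar P)-\zeta,\qquad\zeta=11\,dG^2/\sqrt n.\tag{12}$$

*Proof.* **Concentration.** Let $Y_t$ indicate the outcome $(z,o)$. The inequality $x/(1+x)\le\log(1+x)$ gives

$$\exp\Big(\frac{\eta Y_t}{w_{t,z}+\eta}\Big)\le1+\frac{\eta Y_t}{w_{t,z}}.$$

The right side has conditional mean at most $e^{\eta P_t^z(o)}$. Thus $\mathbb E\exp\{\eta(\widehat N(z,o)-n\bar P^z(o))\}\le1$. Markov's inequality and a union bound give failure probability at most $de^{-8B}\le n^{-8}$.

**Mirror descent.** Write $\Psi(a)=-\sum_i\omega_i\log a_i$. The weights sum to $N+d\le2d$, and each $\log a_i$ varies by at most $B$ on $\mathcal A$. Since $a_1$ minimizes $\Psi$, we have $D_\Psi(a,a_1)\le\Psi(a)-\Psi(a_1)\le2dB$.

Put $r_i=a_{t+1,i}/a_{t,i}$ and $u_i=\eta a_{t,i}\,\partial_i\varphi_t(a_t)/\omega_i$. Convexity, optimality of $a_{t+1}$, and the three-point identity give

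$$\eta\big(\varphi_t(a_t)-\varphi_t(a)\big)\le D_\Psi(a,a_t)-D_\Psi(a,a_{t+1})+\sum_i\omega_i\big[u_i(1-r_i)-(r_i-1-\log r_i)\big].$$

Write $\ell_t=\ell(a_t;Z_t,O_t)$ and $\chi=w_{t,Z_t}/(w_{t,Z_t}+\eta)$. Then $u_i=\eta\chi(\ell_t+1)$ at the coordinate $w_{Z_t}$, and $u_i=-\eta\chi$ at each coordinate $v_\lambda(Z_t,O_t)$. All other $u_i$ vanish.

In particular, $u_i\ge-1/2$. Maximizing over $r_i$ bounds each bracket by $u_i-\log(1+u_i)\le u_i^2$. The weighted sum is at most $\eta^2((G+1)^2+1)\le2\eta^2G^2$. Telescoping yields, for every $a\in\mathcal A$,

$$\sum_t\varphi_t(a_t)\le\sum_t\varphi_t(a)+3dG^2\sqrt n .$$

**Returning to the true losses.** On a good block, for all $a\in\mathcal A$ simultaneously,

$$\sum_t\varphi_t(a)=\sum_{z,o}\widehat N(z,o)\,w_z\,\ell(a;z,o)\le n\bar\ell(a,\bar P)+3dG^2\sqrt n,$$

$$\sum_t\big(\ell_t-\varphi_t(a_t)\big)\le\eta G\sum_{z,o}\widehat N(z,o)\le GN\sqrt n+8BGd\le4dG^2\sqrt n.$$

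Combine the last three displays, use $\sum_t\ell_t=n(B-y_k)$, and apply Lemma B.1 at $\bar P$. This gives (12). □

### B.3 THE GUARANTEE FOR ONE SESSION

Fix a drift in $\mathcal K$, and write $\Gamma=\Gamma(\mathcal K)$. Lemma B.1 gives $\Gamma\le B/h_0$.

**Lemma B.3.** *If all blocks of SESSION$(\pi^\star,n)$ are good, then after each of its rounds,*

$$\text{score so far}\ \ge\ \Gamma\cdot(\text{session cost so far})-R(n),\qquad R(n)=n^{3/2}\Big(\log|\Theta|+\frac{210\,dB^2}{h_0^3}\Big).$$

*Proof.* Every block average belongs to $\mathcal K$. In (12), let $w$ approach the supremum in (2). Since $h_0\le h(w,\bar P)\le1$,

$$y_k\ge\min\{\Gamma-\gamma_k,\ h_0(\Gamma-\gamma_k)\}-\zeta.$$

We claim that both $\gamma_k$ and $\gamma_k+y_k$ are at least $\Gamma-\zeta/h_0$ for all $k$. We have $\gamma_1\ge\Gamma$. If $\gamma_k\ge\Gamma$, then $\gamma_k+y_k\ge\Gamma-\zeta$. If $\Gamma-\zeta/h_0\le\gamma_k<\Gamma$, then

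$$\gamma_k+y_k\ge\Gamma-(1-h_0)(\Gamma-\gamma_k)-\zeta\ge\Gamma-\zeta/h_0.$$

Clipping preserves this lower bound, so the claim follows by induction.

The claim also shows that clipping raises $\gamma_k+y_k$ by at most $\zeta/h_0$. Hence $\sum_{i\le k}y_i\ge-B/h_0-k\zeta/h_0$. Using $\langle\mu_i,x_i\rangle=y_i+\gamma_ic_i$ and $c_i\le1$, we get

$$\sum_{i\le k}\langle\mu_i,x_i\rangle\ge\Gamma\sum_{i\le k}c_i-\frac B{h_0}-\frac{2k\zeta}{h_0}.\tag{13}$$

Hoeffding's lemma gives

$$\log\sum_\lambda\mu_{i,\lambda}e^{-\eta x_{i,\lambda}}\le-\eta\langle\mu_i,x_i\rangle+\eta^2B^2/2.\tag{14}$$

Summing (14) over $i\le k\le n$ shows that

$$\min_\lambda\sum_{i\le k}x_{i,\lambda}\ge\sum_{i\le k}\langle\mu_i,x_i\rangle-\sqrt n\big(\log|\Theta|+B^2/2\big).$$

Combine this with (13) and multiply by $n$. An unfinished block loses at most another $n(B+\Gamma)\le2nB/h_0$. Since $2n^2\zeta/h_0=198\,dB^2n^{3/2}/h_0^3$, the total error is at most $R(n)$. □

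### B.4 PROOF OF THE COST BOUND IN THEOREM 3

Write $C^\star=C^\star(\mathcal K)$. The notation $A^{O(1)}$ denotes a quantity bounded by a universal power of $A$. In particular, $R(n)\le A^{O(1)}n^{3/2}\log^2n$. For the analysis, continue the sampling rule after stopping, with nature remaining in $\mathcal K$.

**Selecting the target.** Call phase $j$ *regular* if:

1. every block in its sessions targeting $\pi^\star$ is good;
2. every trial with $\pi\ne\pi^\star$ has score below $7\log m_j$;
3. $\Gamma h_0m_j^2-R(m_j)\ge7\log m_j$.

In a regular phase, Lemma B.3 gives $\pi_j=\pi^\star$.

Condition 3 holds whenever $m_j\ge m_*$, for some $m_*\le A^{O(1)}$. By Lemma B.2, condition 1 fails with probability at most $m_j^{-7}+n_j^{-7}$. Uniqueness of $\pi^\star$ puts $\theta$ in $\mathrm{Alt}(\pi)$ for each $\pi\ne\pi^\star$. So (11) and Markov's inequality show that condition 2 fails with probability at most $(|\Pi|-1)m_j^{-7}$. A phase with $m_j\ge m_*$ is therefore irregular with probability at most $2|\Pi|m_j^{-7}$.

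**A pathwise bound.** Consider $C_t-C^\star\min_\lambda S_{\pi^\star,\lambda}(t)$. A minimum of sums is at least the sum of the minima, so this quantity can be bounded phase by phase.

A regular phase, finished or not, contributes at most $|\Pi|n_j+C^\star R(n_j)$. An irregular phase contributes at most

$$(|\Pi|n_j+n_j^2)\big(1+C^\star\log(n_jd/p_0)\big)\le A^{O(1)}m_j^5 .$$

Let $\Xi$ be the sum of these last bounds over all irregular phases. Then

$$\mathbb E\,\Xi\le A^{O(1)}\Big(\sum_{m_j<m_*}m_j^5+2|\Pi|\sum_jm_j^{-2}\Big)\le A^{O(1)}.$$

A phase begun by round $t$ has $n_j\le16\sqrt t$, because $n_1=16$ and, for $j\ge2$, $n_j=4n_{j-1}$ with $n_{j-1}^2\le t$. Put $\rho(t)=t^{3/4}\log^2(e+t)$. Summing the geometrically growing contributions gives, for all $t$,

$$C_t\le C^\star\min_\lambda S_{\pi^\star,\lambda}(t)+\Xi+A^{O(1)}\rho(t).\tag{15}$$

**Expected cost.** For $t<\tau$, the minimum in (15) is below $\beta$. Also $C_t\ge h_0t$, and the last term of (15) is at most $h_0t/2+A^{O(1)}$. It follows that

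$$\tau\le A^{O(1)}(L+\Xi)<\infty\quad\text{almost surely}.$$

Considering $\Xi\le L$ and $\Xi>L$ separately gives $\rho(\tau)\le A^{O(1)}(\rho(L)+\Xi)$. Apply (15) at $t=\tau-1$ and add the final round's cost:

$$C_\tau\le C^\star L+C^\star\log|\Pi|+1+A^{O(1)}\big(\rho(L)+\Xi\big).$$

Taking expectations proves (3), since every constant is uniform over drifts in $\mathcal K$. □

### B.5 PROOF OF PROPOSITION 2

Let $n=\max\{4,\lceil L\rceil\}$. Take $\mathcal A,B,G,\eta$ from SESSION$(\pi^\star,n)$, and fix $\gamma=\Gamma(\mathcal K)$. For each $\mu$, the function $\bar\ell(a,P)$ is continuous, convex in $a$ on the compact convex set $\mathcal A$, and affine in $P$. Sion's minimax theorem and Lemma B.1 provide $a(\mu)\in\mathcal A$ such that

$$\sup_{P\in\mathcal K}\bar\ell(a(\mu),P)=\sup_{P\in\mathcal K}\min_{a\in\mathcal A}\bar\ell(a,P)\le B+G/n.\tag{16}$$

Let $S_\lambda$ be the evidence collected so far. At each round, play $a(\mu)$ with $\mu_\lambda\propto e^{-\eta S_\lambda}$. Return $\pi^\star$ once $\min_\lambda S_\lambda\ge L$. By (11) and Ville's inequality, this certifier is $\delta$-correct. It need not stop under drifts outside $\mathcal K$.

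Put $\Phi=-\eta^{-1}\log\sum_\lambda e^{-\eta S_\lambda}$ and $\kappa=G/n+\eta B^2/2$. Apply (14) to a single round and use (16). The conditional mean increment of $\Phi$ is then at least $\Gamma-\kappa/h_0$ times the conditional mean cost.

Initially $\Phi\ge-\sqrt n\log|\Theta|$, and $\Phi\le L+B$ up to stopping. For large $L$ we have $\kappa/h_0<\Gamma$, so optional stopping at $\tau\wedge t$ and monotone convergence give

$$(\Gamma-\kappa/h_0)\,\mathbb E C_\tau\le L+B+\sqrt n\log|\Theta| .$$

Since $\kappa=O(L^{-1/2}\log^2L)$, the proposition follows. □
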